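# Local Certificates Give the Exact Worst-Case Decay Rate over Finite Covers of Linear Delayed Interconnected Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A stability certificate that is checked agent by agent carries over to larger networks with the same local structure. We prove a converse for linear discrete-time networks with constant delays. A finite cover is obtained by copying a network and permuting the copies of each link. We show that the supremum of the spectral radii of all finite covers equals the best decay rate provable by local quadratic certificates with finite memory. No uniform bound on transients is assumed. For agents of bounded dimension and degree, a cover of polynomial size comes within a factor $1-\varepsilon$ of this rate. The main tool transfers trace inequalities from finite-image representations of a free group to orthogonal representations of fixed dimension, with polynomial loss. When fan-out is unrestricted, we show that a uniform eigenvalue margin is equivalent to scalable input-to-state stability (sISS). The stability conclusions hold locally for smooth nonlinear agents, and an example shows that stability of every finite network does not give global nonlinear sISS.

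## 1. Introduction

Platoons, drone formations and microgrids are built from a few kinds of agents, repeated many times. Verifying such systems is practical only if a proof for a small network can be reused in a large one. Zhou, Wang and Yang (2026) base their neural certificates for delayed networks on this principle. They call two networks substructure-isomorphic when the dynamics, neighborhoods and delays of one can be found locally in the other, and they transfer certificates along this relation.

This leaves open what a failed verification means. Local certificates are known to be conservative for a single network. A designer who intends to reuse a certificate, however, needs stability of every network with the same local structure. If no certificate exists, must one of these networks be unstable? How large must it be?

Convex duality does not answer these questions. From an infeasible certificate it produces a fictitious network whose links mix signals through unitary matrices. Replacing these matrices by permutations gives a real network with an approximate eigenvector. But network matrices are not normal, so an approximate eigenvector need not indicate a nearby eigenvalue. For example, a long nilpotent shift has approximate eigenvectors at every point of the unit circle. The real network could therefore have a long transient and still be stable.

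*Statement of Contribution.* We answer both questions for linear agents with constant delays and arbitrary one-way or two-way links.

1. The worst spectral radius over finite covers equals the optimal certified rate. A cover of polynomial size, for fixed local dimension, nearly attains it (Theorem 4.3). Except when this rate is exactly one, there is either a local stability certificate or a finite unstable network made of exact copies of the given agents.
2. We prove a trace transfer theorem for free groups (Theorem 5.1). It implies that, for every matrix polynomial in unitary variables, permutations give the same supremum of the spectral radius as all unitary matrices (Corollary 5.2).
3. When a state may be read by arbitrarily many agents, sISS is equivalent to a uniform eigenvalue margin over all finite networks with the given input structure (Theorem 5.3).

Corollary 5.4 gives the local consequences for continuously differentiable agents, such as plants with smooth neural controllers.

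## 2. Related Work

### 2.1 Local Certificates and Their Converses

Certificate reuse is developed by Zhou et al. (2025, 2026). Our proofs do not use their theorems. Neutral supplies go back to Willems (1972), and Langbort, Chandra and D'Andrea (2004) turn them into linear matrix inequalities (LMIs) on arbitrary graphs. Such conditions are closely related to the scaling bound for the structured singular value, which is conservative in general (Packard and Doyle, 1993).

The scaling bound becomes exact when the uncertainty is enlarged to operators (Bercovici, Foias and Tannenbaum, 1990) or to time-varying systems (Shamma, 1994). The converse passivity theorems of Khong and van der Schaft (2018) likewise quantify over a class of environments. In our result, the only freedom is to rewire finitely many copies of the network. The duality step, Lemma A.1, is a standard argument of this literature, and we do not claim it as new.

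### 2.2 Spectra of Finite Covers

Lubotzky and Shalom (2004) proved that finite-image representations of a free group are dense in its unitary dual. This controls operator norms, and hence spectral radii of normal elements. Shalit and Shamovich (2025) characterize the spectral radius of linear pencils in free unitaries by similarity scalings. To our knowledge, it was not known that permutations recover this radius for non-normal matrix polynomials.

We use the polynomial method of Chen, Garza-Vargas, Tropp and van Handel (2024), which applies Markov's inequality to expected traces as functions of the inverse dimension. They use it to exclude outlying eigenvalues of uniformly random permutations. We apply it to a biased model to force such eigenvalues to exist. The expansion of expected traces by graph patterns follows Nica (1994) and Linial and Puder (2010).

Theorem 5.3 is related to the Berger–Wang (1992) formula, its $p$-norm version (D.-X. Zhou, 1998), and the Kronecker lower bounds of Ogura, Preciado and Jungers (2016).

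## 3. Problem Statement

A *template* has agents $i\in\{1,\dots,N\}$ with states in $\mathbb R^{n_i}$ and a finite nonempty set $\mathcal P$ of ports. The ports are paired into links $\{p,\bar p\}$, with $\bar p\ne p$. Port $p$ belongs to agent $i(p)$ and reads agent $j(p):=i(\bar p)$ with a constant delay $s_p\in\{0,\dots,\tau\}$. Let $\mathcal P_i$ be the set of ports of agent $i$. The closed loop is

$$x_{i,k+1}=f_i\big(x_{i,k},\{x_{j(p),k-s_p}\}_{p\in\mathcal P_i},d_{i,k}\big).$$

Loops and parallel links are allowed. A link is one-way if the dynamics ignore one of its two ports.

**Definition 3.1 (Replicas and Covers).** Let $[K]=\{1,\dots,K\}$. A *replica of order $K$* is given by maps $\sigma_p:[K]\to[K]$ and evolves by

$$x^a_{i,k+1}=f_i\big(x^a_{i,k},\{x^{\sigma_p(a)}_{j(p),k-s_p}\}_{p\in\mathcal P_i},d^a_{i,k}\big),\qquad a\in[K].\tag{1}$$

It is a *cover* if every $\sigma_p$ is a permutation and $\sigma_{\bar p}=\sigma_p^{-1}$.

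Every replica is substructure-isomorphic to its template. A cover also preserves fan-out and keeps two-way links two-way.

**Definition 3.2 (sISS).** A class of replicas is *sISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$, common to the class, such that

$$\max_{i,a}|x^a_{i,k}|\le\beta\Big(\max_{i,a}\max_{0\le s\le\tau}|x^a_{i,-s}|,\,k\Big)+\gamma\Big(\sup_{i,a,t}|d^a_{i,t}|\Big).$$

A template is *linear* if $f_i(x,\{y_p\},d)=A_ix+\sum_{p\in\mathcal P_i}B_py_p+d$. The history $(x_k,\dots,x_{k-\tau})$ of one copy has dimension $\nu$, and the local dimension is $\ell$:

$$\nu=(\tau+1)\sum_i n_i,\qquad \ell=\max_i\Big(n_i+\sum_{p\in\mathcal P_i}n_{j(p)}\Big).$$

Let $\mathbf A_0\in\mathbb R^{\nu\times\nu}$ contain the blocks $A_i$ and the shift of the history. Let $\mathbf A_p$ contain only the block $B_p$, from agent $j(p)$ at lag $s_p$ to agent $i(p)$ at lag $0$. A *family* $X=(X_p)_{p\in\mathcal P}$ is a tuple of square matrices of one dimension. Put

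$$T(X)=\mathbf A_0\otimes I+\sum_p\mathbf A_p\otimes X_p .\tag{2}$$

The undisturbed history of a replica obeys $h_{k+1}=T(P)h_k$, where $P_p(a,b)=\mathbf 1[b=\sigma_p(a)]$. With $\rho$ the spectral radius, define

$$r_{\rm cov}=\sup_{\text{covers}}\rho(T(P)),\qquad r_{\rm rep}=\sup_{\text{replicas}}\rho(T(P)).$$

A *unitary family* consists of unitary matrices with $X_{\bar p}=X_p^*$. It is *orthogonal* if it is real. For a word $w=p_1\cdots p_l$, write $X_w=X_{p_1}\cdots X_{p_l}$. Matrix norms are spectral norms, except that $\|\cdot\|_\infty$ is the largest absolute row sum.

## 4. Discrete-Time Local Certificate Formulation

Given spaces $H_i$, a *neutral supply* is a collection of Hermitian forms $S_p$ on $H_{i(p)}\times H_{j(p)}$ with

$$S_p(\xi,\upsilon)+S_{\bar p}(\upsilon,\xi)=0 .$$

Thus what one end of a link receives, the other end gives up.

**Definition 4.1 (Local Certificate).** Let $H_i$ be the space of real windows $\xi=(\xi_{-\tau},\dots,\xi_L)$ of agent $i$, and put $V_i(\xi,t)=\sum_{s=0}^\tau|\xi_{t-s}|^2$. A *certificate of rate $\lambda>0$ and horizon $L\ge1$* is a neutral supply such that, for every $i$,

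$$V_i(\xi,L)-\lambda^{2L}V_i(\xi,0)\le\sum_{p\in\mathcal P_i}S_p(\xi,\upsilon_p)\tag{3}$$

whenever $\xi_{t+1}=A_i\xi_t+\sum_{p\in\mathcal P_i}B_p\upsilon_{p,t-s_p}$ for $0\le t<L$. Let $r_{\rm cert}$ be the infimum of the rates of certificates of any horizon.

For fixed $\lambda$ and $L$, this is one LMI per template agent, involving only that agent and its neighbors.

**Definition 4.2 (Frequency Test).** Let $H_i=\mathbb C^{n_i}$. The template *passes at $z\ne0$* if some neutral supply satisfies $\sum_{p\in\mathcal P_i}S_p(\xi,\upsilon_p)>0$ for every $i$ and every nonzero $(\xi,\{\upsilon_p\})$ with

$$z\xi=A_i\xi+\sum_{p\in\mathcal P_i}z^{-s_p}B_p\upsilon_p .\tag{4}$$

Let $r_{\rm freq}$ be the supremum of $|z|$ over the points where it fails, or $0$ if there are none.

**Theorem 4.3 (Exactness of Local Certificates).** *For every linear template with constant delays:*

*(i)* $r_{\rm cov}=r_{\rm cert}=r_{\rm freq}$.

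*(ii) For each $\varepsilon\in(0,1)$, some cover of order at most $C_\ell(\nu/\varepsilon)^{8\ell+8}$ has spectral radius at least $(1-\varepsilon)r_{\rm cert}$. The constant $C_\ell$ depends only on $\ell$.*

The proof is in Appendix A.1.

**Remark 4.4.** The supplies cancel when (3) is summed over a cover, so $\|T(P)^L\|\le\lambda^L$. Hence, for every $\lambda>r_{\rm cov}$, there is $C$ with

$$\|T(P)^k\|\le C\lambda^k\quad\text{for all covers and all }k.\tag{5}$$

A bound on the eigenvalues of all finite covers therefore forces a size-independent bound on their transients. The size in (ii) is independent of the entries of $A_i$ and $B_p$.

## 5. Scalability Analysis

### 5.1 From Unitary Links to Finite Covers

A unitary family $Z$ is *phased* if each $Z_p$ has one nonzero entry per row and these entries are $h$-th roots of unity. Its *size* is $h\dim Z$.

Such a family occurs inside a cover of order $h\dim Z$. For $\omega^h=1$, set $\sigma_p(a,\omega)=(b,\omega Z_p(a,b))$, where $b$ is the nonzero position in row $a$. On functions $(a,\omega)\mapsto\omega v(a)$, the permutation matrix $P_p$ acts as $Z_p$. Consequently,

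$$\operatorname{spec}T(Z)\subseteq\operatorname{spec}T(P).\tag{6}$$

**Theorem 5.1 (Trace Transfer).** *For every $D\ge2$ there is a constant $C_D\ge1$ with the following property. Let $n\ge2$ and $\Lambda(X)=\sum_{|w|\le n}c_w\operatorname{tr}X_w$, with $c_w\in\mathbb C$. Suppose that*

$$|\Lambda(Z)|\le M\dim Z$$

*for every phased family of size at most $C_Dn^{4D+7}$. Then every orthogonal family $O$ of dimension $D$ satisfies*

$$|\Lambda(O)|\le C_Dn^{4D+9}M.$$

The proof is in Appendix A.2. The loss is polynomial in $n$, so it disappears when $n$-th roots are taken.

**Corollary 5.2 (Permutations Determine the Spectral Radius).** *For every finite sum $\mathcal T(X)=\sum_wC_w\otimes X_w$ with complex square matrix coefficients,*

$$\sup_{\text{covers }P}\rho(\mathcal T(P))=\sup_{\text{unitary families }U}\rho(\mathcal T(U)).$$

### 5.2 Unrestricted Fan-Out

Expand $T(X)^L=\sum_{|w|\le L}\mathbf A_{L,w}\otimes X_w$, treating all ports as unrelated noncommuting letters. Put $g_L=\sum_w\|\mathbf A_{L,w}\|$.

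**Theorem 5.3 (Eigenvalue Characterization of sISS).** *For every linear template with constant delays, $r_{\rm rep}=\inf_{L\ge1}g_L^{1/L}$. The following are equivalent:*

*(a)* $r_{\rm rep}<1$;

*(b) $g_L<1$ for some $L$;*

*(c) the class of all replicas is sISS.*

The proof is in Appendix A.3. Condition (b) is a vector small-gain condition over $L$ steps and at most $L$ hops.

### 5.3 Nonlinear Agents

**Corollary 5.4 (Local Nonlinear Stability).** *Let each $f_i$ be continuously differentiable near the origin, with $f_i(0)=0$. Compute the rates from the linearized template.*

*(i) If $r_{\rm rep}<1$, there are $C,\eta>0$ and $\lambda<1$ such that every replica satisfies*

$$\|h_k\|\le C\lambda^k\|h_0\|+C\sup_t\|d_t\|\quad\text{whenever }\ \|h_0\|,\ \sup_t\|d_t\|\le\eta .$$

*Here the norms are maxima over agents.*

*(ii) If $r_{\rm cert}<1$, the same holds for all covers, with Euclidean norms over the whole network.*

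*(iii) If $r_{\rm rep}>1$, the origin of some finite replica is unstable. If $r_{\rm cert}>1$, the origin of some finite cover is unstable.*

The proof is in Appendix A.4.

## 6. Illustrative Examples

The first three examples have one agent in $\mathbb R^2$, $A=0$, and two one-way loops with gains $B_1,B_2$. The delays are zero unless stated.

**Example 6.1 (Testing lattices is insufficient).** Take $B_1=0.6\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $B_2=0.6\begin{pmatrix}1&0\\0&-1\end{pmatrix}$, with a common delay $s$. For scalars $\theta_1,\theta_2$ we have $(\theta_1B_1+\theta_2B_2)^2=0.36(\theta_1^2+\theta_2^2)I$. Every cover with commuting permutations, including every periodic square lattice, therefore has spectral radius at most $(0.6\sqrt2)^{1/(s+1)}<1$. The phased family $Z_e=B_e/0.6$ gives a cover of order four with the eigenvalue $1.2^{1/(s+1)}>1$.

**Example 6.2 (The margin is needed).** Take $B_1=I/2$, and let $2B_2$ be a rotation by an angle $\alpha$ with $\alpha/\pi$ irrational. Each $T(P)$ is the average of two orthogonal matrices. An eigenvalue of modulus one would be an eigenvalue of both. The first has only roots of unity as eigenvalues and the second has none, so every cover is stable. The unitary family $U_1=1$, $U_2=e^{-\mathrm i\alpha}$ gives the eigenvalue $1$. Hence $r_{\rm cov}=r_{\rm cert}=1$.

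**Example 6.3 (The two rates differ).** Take $B_1=\frac{0.8}{\sqrt2}\begin{pmatrix}1&0\\1&0\end{pmatrix}$ and $B_2=\frac{0.8}{\sqrt2}\begin{pmatrix}0&1\\0&-1\end{pmatrix}$. On a cover, $T(P)$ is $0.8$ times an orthogonal matrix, so $r_{\rm cov}=0.8$. However, $g_L=\sqrt2\,(0.8\sqrt2)^L$, so $r_{\rm rep}=0.8\sqrt2>1$.

The last example encodes a tile set of Kari (1992). It shows that Corollary 5.4(i) cannot be made global, even if each replica is assumed to be globally ISS.

**Proposition 6.4.** *There is a one-agent template whose dynamics are a ReLU network vanishing near the origin, plus an additive disturbance, such that every finite replica is ISS but the class of covers is not sISS.*

The proof is in Appendix A.5.

## 7. Conclusion

For linear networks with constant delays, local quadratic certificates lose nothing against the worst finite cover. Their conservatism for a single network is exactly what is required to make them reusable. With unrestricted fan-out, the corresponding eigenvalue margin characterizes sISS. We have not optimized the exponent in Theorem 4.3(ii) or bounded the certificate horizon, and time-varying delays are not treated.

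## Appendix A. Theoretical Results

### A.1 Proof of Theorem 4.3

We use Theorem 5.1, whose proof in A.2 is independent of this subsection.

Evaluate a form on matrices by summing its values over corresponding columns. This sum is unchanged when all arguments are multiplied on the right by one unitary matrix. Let $U$ be a unitary family, and let $\Xi_i$ be matrices with $\dim U$ columns in $H_i$. Every neutral supply satisfies

$$\sum_pS_p\big(\Xi_{i(p)},\Xi_{j(p)}U_p^{\top}\big)=0 .\tag{7}$$

Indeed, multiplying both arguments of the term for $p$ by $U_{\bar p}^\top$ turns it into the negative of the term for $\bar p$.

**Lemma A.1.** *Work over $\mathbb R$ or $\mathbb C$, with finite-dimensional $H_i$. Let $\mathcal B_i$ be a subspace of $\widehat H_i=H_i\times\prod_{p\in\mathcal P_i}H_{j(p)}$, and let $\Phi_i$ be a Hermitian form on $H_i$. Exactly one of the following holds.*

*(a) Some neutral supply satisfies $\Phi_i(\xi)<\sum_{p\in\mathcal P_i}S_p(\xi,\upsilon_p)$ on $\mathcal B_i\setminus\{0\}$ for every $i$.*

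*(b) There are a unitary family $U$ over the field and matrices $\Xi_i$, not all zero, such that the columns of $(\Xi_i,\{\Xi_{j(p)}U_p^\top\}_{p\in\mathcal P_i})$ lie in $\mathcal B_i$ and $\sum_i\Phi_i(\Xi_i)\ge0$.*

*In (b), one may take $\dim U=\max_i\dim\widehat H_i$.*

*Proof.* By (7), the two statements cannot both hold. Suppose (a) fails. The affine space of tuples $\big((\sum_{p\in\mathcal P_i}S_p-\Phi_i)|_{\mathcal B_i}\big)_i$ then misses the open cone of positive definite tuples. Separation gives positive semidefinite matrices supported on the $\mathcal B_i$, not all zero, whose pairing with this affine space is nonpositive.

Factor these matrices as Gram matrices of $(\Xi_i,\{\Upsilon_p\}_{p\in\mathcal P_i})$, with $\max_i\dim\widehat H_i$ columns in $\mathcal B_i$. Neutral supplies form a linear space, so

$$\sum_pS_p(\Xi_{i(p)},\Upsilon_p)=0\ \text{ for every neutral supply},\qquad\sum_i\Phi_i(\Xi_i)\ge0 .$$

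Varying the supply on one link shows that the matrices

$$E=\begin{pmatrix}\Xi_{i(p)}\\ \Upsilon_p\end{pmatrix},\qquad E'=\begin{pmatrix}\Upsilon_{\bar p}\\ \Xi_{j(p)}\end{pmatrix}$$

satisfy $EE^*=E'E'^*$. Hence $E=E'U_p^\top$ for some unitary $U_p$. With $U_{\bar p}=U_p^*$, we get $\Upsilon_p=\Xi_{j(p)}U_p^\top$ at both ports. If all $\Xi_i$ vanished, so would all $\Upsilon_p$. This proves (b). ∎

Let $r_u=\sup_U\rho(T(U))$ over all unitary families. Clearly $r_{\rm cov}\le r_u$.

**Step 1: $r_{\rm freq}=r_u$.** A number $z\ne0$ is an eigenvalue of $T(U)$ exactly when the map

$$\mathcal R(z,U):(\Xi_i)_i\mapsto\Big(z\Xi_i-A_i\Xi_i-\sum_{p\in\mathcal P_i}z^{-s_p}B_p\Xi_{j(p)}U_p^\top\Big)_i$$

is singular. Apply Lemma A.1 over $\mathbb C$, with $\Phi_i=0$ and $\mathcal B_i$ given by (4). The test fails at $z$ exactly when $z$ is an eigenvalue of some $T(U)$, and dimension $\ell$ suffices. Thus $r_{\rm freq}=r_u$.

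The real form of $U$ is an orthogonal family equivalent to $U\oplus\overline U$. So $r_u$ is also the supremum over orthogonal families of dimension $D=2\ell$.

**Step 2: finite covers approach $r_u$.** Fix such a family $O$, put $\Delta=\nu D$, and let $m\ge2$. Let $r$ be the largest spectral radius among covers of order at most $C_D(\Delta m)^{4D+7}$.

For $1\le j\le\Delta$, apply Theorem 5.1 with $n=jm$ and $\Lambda(X)=\operatorname{tr}T(X)^{jm}$. By (6), its hypothesis holds with $M=\nu r^{jm}$. Therefore

$$|\operatorname{tr}T(O)^{jm}|\le\Gamma r^{jm}\le(\Gamma r^m)^j,\qquad\Gamma=\nu C_D(\Delta m)^{4D+9}.$$

Suppose a $\Delta\times\Delta$ matrix $Y$ satisfies $|\operatorname{tr}Y^j|\le a^j$ for $1\le j\le\Delta$. By induction, Newton's identities bound the $j$-th coefficient of its characteristic polynomial by $a^j$. Hence $\rho(Y)\le2a$. Taking $Y=T(O)^m$ and then the supremum over $O$ gives

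$$r\ge(2\Gamma)^{-1/m}r_u\ge\Big(1-\frac{\ln(2\Gamma)}m\Big)r_u .$$

Choose $m=\lceil C\varepsilon^{-1}\ln(2\nu/\varepsilon)\rceil$, with $C$ large in terms of $\ell$. Then $r\ge(1-\varepsilon)r_u$. Since $4D+7=8\ell+7$, the order of the cover is at most $C_\ell(\nu/\varepsilon)^{8\ell+8}$. In particular, $r_{\rm cov}=r_u$.

**Step 3: $r_{\rm cert}=r_u$.** Summing (3) over a cover and using (7) gives $\|T(P)^L\|\le\lambda^L$. Hence $r_{\rm cov}\le r_{\rm cert}$.

For the converse, let $\mathbf T$ be the bounded operator $\bigoplus_OT(O)$, with the Hilbert direct sum taken over orthogonal families of all dimensions. Fix $|z|>r_u$. The template passes at $z$. By compactness of the unit sphere, there are $c,c'>0$ such that

$$\sum_{p\in\mathcal P_i}S_p(\xi,\upsilon_p)+c\,\Big|z\xi-A_i\xi-\sum_{p\in\mathcal P_i}z^{-s_p}B_p\upsilon_p\Big|^2\ge c'|\xi|^2$$

for all $i,\xi,\upsilon$. Summing and using (7) yields $\|\mathcal R(z,O)^{-1}\|\le\sqrt{c/c'}$ for every $O$.

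In the equation $(z-T(O))h=g$, the shift rows express the lag-$s$ component of $h$ as $z^{-s}$ times its lag-$0$ component, plus $O(\|g\|)$. The remaining rows determine the lag-$0$ component through $\mathcal R(z,O)$. So $(z-T(O))^{-1}$ is bounded uniformly in $O$, and $z\notin\operatorname{spec}\mathbf T$.

Now let $\lambda>r_u$. Gelfand's formula gives $L$ with $\|\mathbf T^L\|<\lambda^L$. Apply Lemma A.1 over $\mathbb R$ to the windows of Definition 4.1, with $\Phi_i(\xi)=V_i(\xi,L)-\lambda^{2L}V_i(\xi,0)$.

Alternative (b) would give a nonzero trajectory segment of some $T(O)$ with $\|h_L\|\ge\lambda^L\|h_0\|$. Since $h_0$ determines the segment, $h_0\ne0$, which contradicts the choice of $L$. So (a) holds, and a certificate of rate $\lambda$ exists. ∎

### A.2 Proofs of Theorem 5.1 and Corollary 5.2

We use Markov's inequality: a polynomial $H$ of degree at most $\Delta$ satisfies $\sup|H'|\le(2\Delta^2/a)\sup|H|$ on $[0,a]$. It extends to complex coefficients by taking real parts of unimodular multiples.

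On unitary families, $\operatorname{tr}X_w$ is unchanged by cancelling pairs $p\bar p$ that are adjacent in the cyclic order. We may therefore rewrite

$$\Lambda(X)=c_\varnothing\dim X+\Lambda^\circ(X),$$

where $\Lambda^\circ$ involves only nonempty cyclically reduced words of length at most $n$. This formula defines $\Lambda^\circ$ on arbitrary families.

The proof first passes from phased families to matrices with small row and column sums. It then embeds $O$ in such matrices.

**Lemma A.2.** *Let $0<\delta<1$. Let $Y$ be a real family of dimension $m$ with $Y_{\bar p}=Y_p^\top$ and $\|Y_p\|_\infty\le1-\delta$ for all $p$. Put $S=2^{14}n^9m^2/\delta$. If $|\Lambda(Z)|\le M\dim Z$ for all phased families of size at most $S$, then $|c_\varnothing|\le2M$ and $|\Lambda^\circ(Y)|\le SM$.*

*Proof.* **The random model.** Put $Q=\lceil m/\delta\rceil\le 2m/\delta$, and choose one port $p$ in each link. The integer matrix $\lceil Q|Y_p(a,b)|\rceil$ has row and column sums at most $Q(1-\delta)+m\le Q$. Increase its entries to obtain an integer matrix $u_p$ with all these sums equal to $Q$. This is possible because a deficient row exists exactly when a deficient column does.

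Fix integers $J\ge n$ and $1\le q\le n$. Take $m$ cells of $QJ$ points each. Independently for each link, choose uniformly a permutation that sends exactly $Ju_p(a,b)$ points of cell $a$ into cell $b$.

Weight each arrow from cell $a$ to cell $b$ by the product of a random sign with mean $QY_p(a,b)/u_p(a,b)$ and a uniform $q$-th root of unity. Given the permutations, all these variables are independent. This defines $Z_p$, and we put $Z_{\bar p}=Z_p^*$. The family $Z$ is phased, of dimension $mQJ$ and size $2qmQJ$.

**Expected traces.** Let $w=p_1\cdots p_l$ be cyclically reduced. Expand $\operatorname{tr}Z_w$ over sequences $(v_t)_{t\in\mathbb Z/l}$. Group them by *pattern*, which records the cell of each $v_t$ and which of the $v_t$ coincide.

A pattern defines a connected graph with edges $(v_{t-1},p_t,v_t)$, where $(v,p,v')$ is identified with $(v',\bar p,v)$. Discard the patterns in which some port fails to define a partial injection, or which use a cell pair with $u_p(a,b)=0$. They contribute zero.

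Let the graph have $\mathsf v$ vertices, of which $\mathsf v_a$ lie in cell $a$. Let it have $\mathsf e$ edges, of which $\mathsf e_p(a,b)$ are $p$-arrows from cell $a$ to cell $b$. Write $(y)_j$ for the falling factorial, and use a dot for summation over an index. The expected number of sequences with this pattern that follow the permutations is

$$\prod_a(QJ)_{\mathsf v_a}\ \prod_{\text{links }p}\frac{\prod_{a,b}(Ju_p(a,b))_{\mathsf e_p(a,b)}}{\prod_a(QJ)_{\mathsf e_p(a,\cdot)}\prod_b(QJ)_{\mathsf e_p(\cdot,b)}}.\tag{8}$$

To see this, note that the denominator counts the lists of arrows with distinct tails, distinct heads and the prescribed cells. These lists are equally likely by symmetry within cells. The numerator counts how many of them each admissible permutation contains.

With $x=1/J$, expression (8) equals

$$(x/Q)^{\mathsf e-\mathsf v}\prod_{\text{edges}}\frac{u_p(a,b)}Q\tag{9}$$

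times a rational function equal to $1$ at $x=0$. Its numerator has degree at most $\mathsf v+\mathsf e$. Its denominator has at most $2\mathsf e$ factors $1-jx/Q$, with $1\le j<n$. The expected weight of a sequence depends on its pattern and on $q$, but not on $J$.

The walk enters $v_t$ through port $\bar p_t$ and leaves through $p_{t+1}\ne\bar p_t$. So every vertex has degree at least two, and $\mathsf e\ge\mathsf v$. Equality holds exactly when the graph is a cycle. In that case the walk winds around it $\kappa\le n$ times in one direction, and the roots of unity contribute the factor $\mathbf 1[q\mid\kappa]$.

**Extraction of $\Lambda^\circ(Y)$.** It follows that

$$F_q(x):=\frac{\mathbb E\Lambda(Z)}{mQJ}=c_\varnothing+\frac x{mQ}\,\mathbb E\Lambda^\circ(Z)$$

is a rational function of $x$. We have $F_q(0)=c_\varnothing$, and only cycle patterns contribute to $F_q'(0)$.

The Möbius function satisfies $\sum_{q\le n}\mu(q)\mathbf 1[q\mid\kappa]=\mathbf 1[\kappa=1]$. The patterns with $\kappa=1$ are exactly those in which all $v_t$ are distinct. If their cells are $a_t$, then (9) times the expected product of signs is $\prod_tY_{p_t}(a_{t-1},a_t)$. Summing over the cells gives $\operatorname{tr}Y_w$. Hence

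$$\Lambda^\circ(Y)=mQ\sum_{q\le n}\mu(q)F_q'(0).\tag{10}$$

**Interpolation.** Put $g(x)=\prod_{j=1}^{n-1}(1-jx/Q)^{2n}$. Then $H=gF_q$ is a polynomial of degree at most $2n^2+1\le4n^2$. Let $R=64n^4$.

For integers $R\le J\le R^2$, the size of $Z$ is at most $2nmQR^2\le S$, and $0<g(1/J)\le1$. So $|H(1/J)|\le M$. Every point of $[0,1/R]$ is within $R^{-2}$ of one of these points $1/J$.

On this interval, Markov's inequality gives $\sup|H'|\le\frac12R^2\sup|H|$. Thus $\sup|H|\le M+\frac12\sup|H|$, and

$$|c_\varnothing|=|H(0)|\le2M,\qquad|H'(0)|\le R^2M .$$

Since $|g'(0)|\le n^3$, we get $|F_q'(0)|=|H'(0)-g'(0)c_\varnothing|\le2R^2M$. Now (10) gives $|\Lambda^\circ(Y)|\le2nmQR^2M\le SM$. ∎

**Lemma A.3.** *For each $D\ge2$ there is $b\ge1$ with the following property. For every orthogonal family $O$ of dimension $D$ and every $0<\delta\le1/b$, there are $m\le b\delta^{1-D}$, an isometry $F:\mathbb R^D\to\mathbb R^m$ and a real family $W$ of dimension $m$ such that, with $O'_p=FO_pF^\top$,*

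$$W_{\bar p}=W_p^\top,\qquad W_pF=0,\qquad\|O'_p\|_\infty\le b,\qquad\|O'_p+W_p\|_\infty\le1+b\delta .$$

*Proof.* All implied constants depend only on $D$. For every $m$, the unit sphere of $\mathbb R^D$ can be partitioned into $m$ sets of equal area and diameter $O(m^{-1/(D-1)})$ (Leopardi, 2009). Take such sets $\Omega_a$ of diameter at most $\delta$, with $m=O(\delta^{1-D})$, and choose points $\zeta_a\in\Omega_a$.

For normalized area, the matrix $m\operatorname{area}(\Omega_a\cap O_p\Omega_{a'})$ is doubly stochastic. By Birkhoff's theorem, its support contains a permutation $\sigma_p$. Choose one for each link and put $\sigma_{\bar p}=\sigma_p^{-1}$. Then $|\zeta_{\sigma_p(a)}-O_p^\top\zeta_a|\le2\delta$ for every port.

Let $G$ have rows $\zeta_a^\top$. The uniform measure on the sphere has second moment $I/D$, so $(D/m)G^\top G=I+O(\delta)$. For small $\delta$, define

$$F=G(G^\top G)^{-1/2},\qquad E_p=P_pF-FO_p .$$

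The rows of $F$ have norm $O(m^{-1/2})$, and those of $E_p$ have norm $O(\delta m^{-1/2})$. In particular, $\|F^\top E_p\|=O(\delta)$.

Put $W_p=(I-FF^\top)P_p(I-FF^\top)$. Using $P_pF=FO_p+E_p$ and $F^\top P_p=O_pF^\top+E_{\bar p}^\top$, we find

$$O'_p+W_p-P_p=-E_pF^\top-FE_{\bar p}^\top+F(F^\top E_p)F^\top .$$

The entries of this matrix are $O(\delta/m)$, and those of $O'_p$ are $O(1/m)$. Summing along rows proves both bounds. ∎

*Proof of Theorem 5.1.* Apply Lemma A.3 with $\delta=1/(12bn^2)$. The number $S$ in Lemma A.2 is then $O(n^{4D+7})$, so that lemma applies once $C_D$ is large enough. Define $\varphi(t)=\Lambda^\circ(tO)$, a polynomial of degree at most $n$.

For $0\le t\le t_0:=1-3b\delta$ and $s\in\{0,\delta\}$, consider

$$Y_p=t\big((1-s)O'_p+W_p\big).$$

We have $\|Y_p\|_\infty\le(1-3b\delta)(1+2b\delta)\le1-\delta$. All mixed products of $O'$ and $W$ vanish, so

$$\Lambda^\circ(Y)=\varphi((1-s)t)+\Lambda^\circ(tW).$$

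Subtracting the two choices of $s$ and using Lemma A.2 gives

$$|\varphi(t)-\varphi((1-\delta)t)|\le2SM\qquad(0\le t\le t_0).$$

For $0\le t\le1/(2b)$, Lemma A.2 applies directly to $Y=tO'$ and gives $|\varphi(t)|\le SM$. Telescoping over at most $\lceil\delta^{-1}\ln(2b)\rceil$ steps yields

$$\sup_{[0,t_0]}|\varphi|\le B,\qquad B=O(n^{4D+9})M .$$

Finally, $1-t_0=1/(4n^2)$. Markov's inequality on $[0,1]$ gives $\sup|\varphi|\le B+\frac12\sup|\varphi|$, so $|\varphi(1)|\le2B$. Since $\Lambda(O)=Dc_\varnothing+\varphi(1)$ and $|c_\varnothing|\le2M$, the theorem follows. ∎

*Proof of Corollary 5.2.* Let $r$ be the supremum over covers, and let $O$ be the real form of a unitary family $U$. Inclusion (6) also holds for $\mathcal T$. Theorem 5.1, applied to $\operatorname{tr}\mathcal T(X)^k$, bounds $|\operatorname{tr}\mathcal T(O)^k|$ by $r^k$ times a polynomial in $k$. Every matrix satisfies $\rho(Y)=\limsup_k|\operatorname{tr}Y^k|^{1/k}$. Hence $\rho(\mathcal T(U))\le\rho(\mathcal T(O))\le r$. The reverse inequality holds because covers are unitary families. ∎

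### A.3 Proof of Theorem 5.3

Consider the Banach algebra of series $\sum_wC_w\,w$ in noncommuting letters $p$, with complex $\nu\times\nu$ coefficients and norm $\sum_w\|C_w\|$. In this algebra, $T=\mathbf A_0+\sum_p\mathbf A_p\,p$ has spectral radius $\inf_Lg_L^{1/L}$.

On any replica, $T(P)^L$ has norm at most $g_L$ for $\max_a|h^a|$. So $r:=r_{\rm rep}\le\inf_Lg_L^{1/L}$. For equality, we show that $z-T$ is invertible in the algebra whenever $|z|>r$.

**Step 1: arbitrary phases.** Let each $Z_p$ have exactly one nonzero entry per row, of modulus one. No relation between $Z_p$ and $Z_{\bar p}$ is required. If the entries are roots of unity, the construction in (6) gives a replica, so $\rho(T(Z))\le r$. By continuity, this holds for all phases.

The maximum principle, applied to $\omega\mapsto\operatorname{tr}T(\omega Z)^n$, now gives $\rho(T(\omega Z))\le r$ for $|\omega|\le1$. In particular, $\rho(\mathbf A_0)\le r$. For $|z|>r$, define

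$$G_p(z)=(z-\mathbf A_0)^{-1}\mathbf A_p,\qquad G_Z(z)=\sum_pG_p(z)\otimes Z_p .$$

The matrix $I-\omega G_Z(z)$ is invertible for all $|\omega|\le1$, so $\rho(G_Z(z))<1$. Thus $\operatorname{tr}G_Z(z)^n$ is analytic on $|z|>r$, is bounded by $\nu\dim Z$, and vanishes to order at least $n$ at infinity. The maximum principle bounds it by $\nu\dim Z\,(r/|z|)^n$. Hence $\rho(G_Z(z))\le r/|z|$.

**Step 2: one phase per word.** Fix $z$, an integer $n\ge1$ and unimodular numbers $\theta_w$ for $|w|=n$. Index $Z$ by the words $u$ of length less than $n$. If $|u|<n-1$, row $u$ of $Z_p$ has a $1$ in column $up$. If $|u|=n-1$, it has $\theta_{up}$ in the column of the empty word.

The matrix $G_Z^n$ preserves word length, and its block at the empty word is $\sum_{|w|=n}\theta_wG_w$. Therefore

$$\rho\Big(\sum_{|w|=n}\theta_wG_w\Big)\le(r/|z|)^n .\tag{11}$$

**Step 3: summability.** Put the $G_p$ in a common block triangular form with irreducible diagonal blocks. Let $(G'_p)$ be one diagonal block. Choosing the phases in (11) to align its traces gives

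$$\sum_{|w|=n}|\operatorname{tr}G'_w|\le\nu(r/|z|)^n .$$

By Burnside's theorem, the products $G'_u$ with $|u|$ at most some $n_0$, including the identity, span the full matrix algebra. So $\|Y\|\le C\sum_{|u|\le n_0}|\operatorname{tr}(YG'_u)|$ for every $Y$. It follows that

$$\sum_{|w|=n}\|G'_w\|\le C\sum_{j=0}^{n_0}\ \sum_{|w|=n+j}|\operatorname{tr}G'_w|\le C'(r/|z|)^n .$$

The Neumann series of $1-\sum_pG'_p\,p$ therefore converges. A block triangular element with invertible diagonal blocks is invertible, so $z-T=(z-\mathbf A_0)(1-\sum_pG_p\,p)$ is invertible. This proves the formula and the equivalence of (a) and (b).

If (b) holds, submultiplicativity gives $g_k\le C\lambda^k$ for some $\lambda<1$. Variation of constants then gives (c). If (c) holds, choose $k\ge\tau$ with $\beta(1,k-\tau)\le\frac12$. In the maximum norm over agents and lags, $T(P)^k$ has norm at most $\frac12$ on every replica. Hence $r_{\rm rep}\le2^{-1/k}<1$. ∎

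### A.4 Proof of Corollary 5.4

In cases (i) and (ii), Theorem 5.3 and (5), respectively, give $\|T(P)^k\|\le C\lambda_0^k$ in the stated norm, with $\lambda_0<1$. The norm $\|h\|_*=\sup_k\lambda_0^{-k}\|T(P)^kh\|$ is equivalent to the stated one, with constants independent of the network. In it, $T(P)$ contracts by the factor $\lambda_0$.

Fix $\delta>0$. In a small ball, each $f_i$ differs from its undisturbed linearization by at most $\delta$ times the norm of its state arguments, plus $C|d_i|$. On a cover, each state is read a bounded number of times. So in both cases

$$\|h_{k+1}\|_*\le(\lambda_0+C'\delta)\|h_k\|_*+C'\|d_k\|$$

on a ball whose radius is independent of the network. Choose $\delta$ with $\lambda_0+C'\delta<1$. Then choose $\eta$ so small that trajectories stay in this ball, and iterate.

In case (iii), the definition of $r_{\rm rep}$, or Theorem 4.3, gives a finite network whose linearization has an eigenvalue outside the closed unit disc. Its origin is unstable by Lyapunov's indirect method. ∎

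### A.5 Proof of Proposition 6.4

Kari (1992) gives a finite set $\Sigma$ of Wang tiles that tiles the plane, but never periodically, and in which the north and west neighbors determine a tile. Reading tilings along diagonals gives a partial map $\phi:\Sigma^2\to\Sigma$ for which

$$c(a,k+1)=\phi\big(c(a,k),c(a+1,k)\big),\qquad(a,k)\in\mathbb Z^2,\tag{12}$$

has a solution but no doubly periodic solution. For $x,y\in\mathbb R^\Sigma$, define

$$\psi_c(x)=\min\Big\{1,\max\Big\{0,\,3x_c-3\sum_{c'\ne c}|x_{c'}|-1\Big\}\Big\},\qquad f(x,y)_c=\sum_{\phi(c',c'')=c}\min\{\psi_{c'}(x),\psi_{c''}(y)\}.$$

This is a ReLU network that vanishes near the origin. Use one one-way loop, zero delay, and the dynamics $f(x,y)+d$.

At most one $\psi_c(x)$ is positive. Call that $c$ the *label* of $x$, and call $x$ *blank* if there is none. In particular, $|f|\le1$.

Suppose $\sup|d|\le1/3$. Each new state is either blank or labeled according to $\phi$. A blank agent stays blank, and it makes its readers blank at the next step. In a replica of order $K$, following $\sigma$ from any agent leads to a cycle. Each cycle contains a blank agent by time $|\Sigma|^K$, since otherwise its labels would repeat and give a doubly periodic solution of (12).

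So the term $f$ vanishes everywhere from time $|\Sigma|^K+K$ on. It vanishes from the start if all initial states have norm at most $1/3$. If instead $\sup|d|>1/3$, every state after the first step has norm at most $4\sup|d|$. Together, these facts show that each replica is ISS.

Now initialize a ring of order $K$ with the unit vectors of $c(1,0),\dots,c(K,0)$ from a solution of (12), and take $d=0$. The first agent has norm one until time $K-1$. Since $K$ is arbitrary, no common $\mathcal{KL}$ bound exists. ∎
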